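\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\circled}[1]{\text{\textcircled{\scriptsize #1}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\def\la{\langle}
\def\ra{\rangle}
\def\R{\mathbb{R}}
\def\Ex{\mathbb{E}}
\def\Ac{\mathcal{A}}

\title{Alternating Minimization with Many Blocks\\ in Non-Euclidean Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alternating minimization with two blocks matches the rate of the gradient method in every norm compatible with the blocks, although it never uses a norm. We ask how many exact block minimizations are needed to match one gradient step when there are $n$ blocks. For quadratic functions $n$ are enough. For general smooth convex functions and the $\ell_p$ norm, $2\le p\le\infty$, the answer is $n^{2-2/p}/\min\{p,\log n\}$ up to absolute constants. The random and greedy orders attain this number, and no order of the blocks does better. This holds for the $O(1/k)$ rate and for the linear rate under the Polyak--\L{}ojasiewicz condition. In the second case the lower bound needs only blocks of dimension two. Under strong convexity the loss is at most a squaring of the condition number, and this loss does occur.
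\end{abstract}

\noindent\textbf{Keywords:} alternating minimization, non-Euclidean norms, lower bounds, convex interpolation.

\section{Introduction}
We study the problem
\[
 \min_{x\in E} f(x),\qquad E=E_1\times\dots\times E_n,
\]
for a smooth convex function $f$ that can be minimized exactly over any one block $E_i$. Alternating minimization (AM) performs one such minimization at a time. It has no step size and uses no norm, so it may be analyzed in whichever norm suits $f$ best. The norm must respect the blocks, since every strictly convex quadratic has condition number one in its own energy norm. We therefore consider \emph{unconditional} norms, that is, norms that do not change when the sign of a block is reversed.

Tupitsa, Dvurechensky, Gasnikov and Guminov \cite{TDGG} use this freedom for two blocks. They obtain a linear rate under the Polyak--\L{}ojasiewicz (PL) condition in the best norm. In the convex case they obtain the bound $\min_p 2L_pR_p^2/k$, where the smoothness constant $L_p$ and the size $R_p$ of the level set are measured in $\ell_p$. They also remark that their results extend to more blocks, without discussing how these two rates depend on $n$. The two-block argument works because after each step the whole gradient lies in a single block. For larger $n$ this fails, which raises the following question.
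\begin{quote}
How many block minimizations does it take to match one step of the gradient method in a given norm?
\end{quote}
The natural guess is $O(n)$, a bounded number of sweeps through the blocks.

For two blocks, Euclidean rates were proved in \cite{BT,Beck} and Banach space rates in \cite{Both}. For many blocks and Euclidean norms, the guess is correct for the random order \cite{Nes,RT} and for greedy orders \cite{Nut}. It is false for the cyclic order, already on quadratics \cite{SY}, so in that setting the slowdown comes from the order. Applied to $\ell_p$ with $p>2$, the estimates of \cite{Nes,RT,Nut} give $n^{2-2/p}$ block steps per gradient step. For the softmax function, whose $\ell_\infty$ smoothness underlies fast maximum flow algorithms \cite{KLOS}, coordinate methods do better by exploiting the local stability of the Hessian \cite{ST}. The gap between $\ell_\infty$ smoothness and smoothness in a fixed diagonal metric also appears in the study of adaptive gradient methods \cite{XWWL}. We know of no earlier work that decides whether exact block minimization, which adjusts itself to the local curvature, has to pay for this gap.

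We prove three results. Put
\begin{equation}\label{Np}
 r=\min\{p,\,1+\log_2 n\},\qquad N_p=\frac{n^{2-2/p}}{r},\qquad 2\le p\le\infty .
\end{equation}
First, $O(N_p)$ random or greedy block minimizations match one $\ell_p$ gradient step. This improves the known estimate by the factor $r$. In an arbitrary unconditional norm $O(n^2/\log n)$ are enough, and $n$ are enough if $f$ is quadratic (Theorem~\ref{th:up}).

Second, $N_p$ is the exact order, both under the PL condition and in the convex case (Theorems~\ref{th:pl} and~\ref{th:cvx}). In each case a single function is slow for \emph{all} orders of the blocks, including orders chosen with full knowledge of $f$. For example, there are convex functions on $\R^{2n}$ on which the $\ell_4$ gradient method reaches relative accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ steps, while AM needs $\Omega(\sqrt n\log(1/\varepsilon))$ sweeps.

Third, if $f$ is strongly convex with condition number $\kappa$ in some unconditional norm, then $O(\kappa^2)$ random or greedy sweeps halve the error, for every $n$. The square is necessary for both orders (Theorem~\ref{th:sc}).

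Our lower bounds do not cover one-dimensional blocks, and we leave that case open.

\section{Many-block alternating minimization algorithm and notation}
Let $n\ge2$ and let the $E_i$ be finite-dimensional Euclidean spaces, regarded as subspaces of $E$. The blocks of $x$ are $x_1,\dots,x_n$. We write
\[
 \|x\|_p=\Big(\sum_{i=1}^n\|x_i\|_2^p\Big)^{1/p},\qquad \frac1p+\frac1q=1,\qquad \Lambda=n^{1-2/p},
\]
with the usual convention for $p=\infty$. The dual norm of $\|\cdot\|_p$ is $\|\cdot\|_q$, and $n^{2/q}=n\Lambda$. For blocks of dimension two, $\|\cdot\|_p$ is within a factor $\sqrt2$ of the ordinary $\ell_p$ norm. The letters $c$ and $C$ denote positive absolute constants.

A differentiable convex function is \emph{$L$-smooth} in a norm $\|\cdot\|$ if $f(x+h)-f(x)-\la\nabla f(x),h\ra$ is always at most $\frac L2\|h\|^2$. It is \emph{$\mu$-strongly convex} if this quantity is always at least $\frac\mu2\|h\|^2$. We use the standard fact that a closed convex function is $L$-smooth exactly when its conjugate is $1/L$-strongly convex in the dual norm $\|\cdot\|_*$ (the conjugate need not be differentiable); see \cite[Section 3.5]{Zal}. Strong convexity implies the \emph{PL condition}
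\begin{equation}\label{PL}
 \|\nabla f(x)\|_*^2\ge2\mu\,(f(x)-f^*),\qquad f^*=\min f .
\end{equation}
We put $\kappa=L/\mu$ and let $R$ be the diameter of $\{x: f(x)\le f(x^0)\}$.

\begin{algorithm}[H]
\caption{Alternating minimization with $n$ blocks}\label{AM}
\begin{algorithmic}[1]
\REQUIRE $x^0\in E$.
\FOR{$k=0,1,\dots$}
\STATE Select a block $i_k\in\{1,\dots,n\}$.
\STATE Take $x^{k+1}\in\argmin\{f(x): x\in x^k+E_{i_k}\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A \emph{sweep} means $n$ steps. The gain of block $i$ and the average gain are
\[
 \delta_i(x)=f(x)-\min_{x+E_i}f,\qquad \bar\delta(x)=\frac1n\sum_{i=1}^n\delta_i(x).
\]
In the \emph{random} order the $i_k$ are independent and uniform. In the \emph{greedy} order $i_k$ maximizes $\delta_i(x^k)$.

\section{Sufficient decrease condition}
The gradient method in the norm $\|\cdot\|$ is guaranteed to gain $\|\nabla f(x)\|_*^2/(2L)$ per step. In this section we find numbers $N$ such that
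\begin{equation}\label{dec}
 \bar\delta(x)\ge\frac{\|\nabla f(x)\|_*^2}{2NL}\qquad\text{for all }x .
\end{equation}
The factor $r$ in \eqref{Np} comes from the next lemma. It says that an $\ell_p$-smooth function cannot have the largest allowed curvature along all coordinate axes at once. The proof is the dyadic tree argument from the geometry of Banach spaces; see, for example, \cite{Pis}.

\begin{lemma}\label{lem:axes}
Let $2\le p\le\infty$ and let $\phi:\R^n\to\R$ be convex and $L$-smooth in $\ell_p$, with $\phi(0)=0$ and $\nabla\phi(0)=0$. Then for all $s\in\R$
\[
 \frac1n\sum_{i=1}^n\phi(se_i)\le\frac{12Ls^2}{r}.
\]
\end{lemma}
\begin{proof}
Let $\bar\phi$ be the average of $\phi$ over all signed permutations of the coordinates. Since $\phi\ge0$, the left side is at most $2\bar\phi(se_1)$. The conjugate $\psi=\bar\phi^*$ is nonnegative, invariant under permutations, and $1/L$-strongly convex in $\ell_q$. By symmetry, $\nabla\bar\phi(se_1)=te_1$ for some $t$.

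For $0\le j\le m=\lfloor\log_2n\rfloor$ put $u_j=t2^{-j}(e_1+\dots+e_{2^j})$. Then $u_j$ is the midpoint of $u_{j-1}$ and a permuted copy of $u_{j-1}$. These two points are at distance $2|t|2^{-j/p}$ in $\ell_q$, so
\[
 \psi(u_j)\le\psi(u_{j-1})-\frac{t^2}{2L}\,4^{-j/p}.
\]
We have $\sum_{j=1}^m4^{-j/p}\ge\frac14\min\{\lfloor p\rfloor,m\}\ge r/12$. Summing over $j$ gives $\psi(te_1)\ge rt^2/(24L)$. Hence $\bar\phi(se_1)=st-\psi(te_1)\le6Ls^2/r$.
\end{proof}

\begin{theorem}\label{th:up}
Let $f$ be convex and $L$-smooth in an unconditional norm. Then \eqref{dec} holds with
\begin{itemize}
\item[(a)] $N=25N_p$, if the norm is $\|\cdot\|_p$ with $2\le p\le\infty$;
\item[(b)] $N=24N_\infty=24n^2/(1+\log_2n)$ in all cases;
\item[(c)] $N=n$, if $f$ is quadratic or if the norm is $\|\cdot\|_p$ with $1\le p\le2$;
\item[(d)] $N=n\kappa$, if $f$ is $\mu$-strongly convex in the same norm.
\end{itemize}
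\end{theorem}
\begin{proof}
Write $g=\nabla f(x)$.

(a) Put $\gamma_i=\|g_i\|_2$ and $m_a=(\frac1n\sum_i\gamma_i^a)^{1/a}$. Choose unit vectors $d_i\in E_i$ with $\la g,d_i\ra=-\gamma_i$, and let
\[
 \phi(\alpha)=f\Big(x+\sum_i\alpha_id_i\Big)-f(x)-\sum_i\alpha_i\la g,d_i\ra .
\]
Then $\delta_i\ge s\gamma_i-\phi(se_i)$ for every $s$. Lemma~\ref{lem:axes} and the best choice of $s$ give $\bar\delta\ge rm_1^2/(48L)$. Smoothness within each block gives $\bar\delta\ge m_2^2/(2L)$. Therefore
\[
 \bar\delta\stackrel{\circled1}{\ge}\Big(\frac{rm_1^2}{48L}\Big)^{1-2/p}\Big(\frac{m_2^2}{2L}\Big)^{2/p}
 \stackrel{\circled2}{\ge}\Big(\frac{24}r\Big)^{2/p}\frac{rm_q^2}{48L}
 \stackrel{\circled3}{\ge}\frac{rm_q^2}{50L}=\frac{\|g\|_q^2}{50N_pL},
\]
where
\begin{itemize}
\item $\circled1$ is a weighted geometric mean of the two estimates;
\item $\circled2$ is H\"older's inequality $m_q\le m_1^{1-2/p}m_2^{2/p}$;
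\item $\circled3$ holds because $r\le p$, so that $(24/r)^{2/p}\ge e^{-1/(12e)}>0.96$.
\end{itemize}

(b) Choose $d$ with $\|d\|=1$ and $\la g,d\ra=-\|g\|_*$, and define $\phi$ as above using the blocks $d_i$ of $d$. The norm is unconditional, so $\|\sum_i\alpha_id_i\|\le\|\alpha\|_\infty$. Thus $\phi$ is $L$-smooth in $\ell_\infty$. With $r=1+\log_2n$, Lemma~\ref{lem:axes} gives
\[
 \bar\delta\ge\max_s\Big(\frac{s\|g\|_*}n-\frac{12Ls^2}r\Big)=\frac{\|g\|_*^2}{48N_\infty L}.
\]

(c) For $p\le2$, use $\bar\delta\ge\|g\|_2^2/(2nL)$ and $\|g\|_2\ge\|g\|_q$. For the quadratic case put $B(h)=f(x+h)-f(x)-\la g,h\ra$. For every $h\in E$ and independent random signs $\sigma_i$,
\begin{equation}\label{signs}
 n\bar\delta\ge-\la g,h\ra-\sum_iB(h_i),\qquad \Ex\,B\Big(\sum_i\sigma_ih_i\Big)\le\frac L2\|h\|^2 .
\end{equation}
If $f$ is quadratic, the expectation equals $\sum_iB(h_i)$. It remains to maximize over $h$.

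(d) Average over one sign at a time. Strong convexity shows that the expectation in \eqref{signs} is at least $\frac\mu2\sum_i\|h_i\|^2$. Hence $\sum_iB(h_i)\le\frac L2\sum_i\|h_i\|^2\le\frac{\kappa L}2\|h\|^2$, and we again maximize over $h$.
\end{proof}

\begin{corollary}\label{cor}
Let $N$ be as in Theorem~\ref{th:up}, and run Algorithm~\ref{AM} in the random or the greedy order. Then
\[
 \Ex f(x^k)-f^*\le\frac{2NLR^2}k .
\]
If \eqref{PL} holds, then also
\[
 \Ex f(x^k)-f^*\le\Big(1-\frac1{N\kappa}\Big)^k\big(f(x^0)-f^*\big).
\]
\end{corollary}
\begin{proof}
In both orders the conditional expected gain of a step is at least $\bar\delta(x^k)$. Combining \eqref{dec} with \eqref{PL} gives the second bound. For the first, convexity gives $f(x^k)-f^*\le R\|\nabla f(x^k)\|_*$. By Jensen's inequality, the numbers $\Delta_k=\Ex f(x^k)-f^*$ satisfy $\Delta_{k+1}\le\Delta_k-\Delta_k^2/(2NLR^2)$. So $1/\Delta_k$ grows by at least $1/(2NLR^2)$ per step.
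\end{proof}

The gradient method satisfies the same two bounds with $N=1$.

\section{Functions with prescribed block minimizers}
In this section we prepare the lower bounds. We will prescribe points, values and gradients on the whole tree of possible runs of Algorithm~\ref{AM}, and then interpolate. Each block will carry a label that records its last update. A step makes the gradient vanish in one block, and the new label normally restores the gradient of the block updated just before. The gains of different blocks then fail to reinforce one another.

Interpolation has been used for lower bounds in \cite{DT} and for counterexamples on AM in \cite{BP}. The formula below is the Euclidean one of \cite{THG,ALM}, written for $\|\cdot\|_p$ at the price of a factor $p$.

\begin{lemma}\label{lem:int}
Let $2\le p<\infty$ and $K>0$. Let finitely many triples $(v_a,g_a,f_a)\in E\times E\times\R$ satisfy
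\begin{equation}\label{int}
 D(a,b):=f_a-f_b-\la g_b,v_a-v_b\ra\ge\frac1{2K}\|g_a-g_b\|_q^2
\end{equation}
for all $a,b$, with strict inequality whenever $g_a\ne g_b$. Then there is a convex function $f$, $pK$-smooth in $\|\cdot\|_p$, with the following properties.
\begin{itemize}
\item[(i)] $f(v_a)=f_a$ and $\nabla f(v_a)=g_a$ for all $a$.
\item[(ii)] If a finite convex function lies below all the functions
\[
 U_a(x)=f_a-\frac1K\|g_a\|_q^2+\frac K4\|x-v_a\|_p^2,
\]
then it lies below $f$.
\item[(iii)] Let block $j$ of $g_b$ be zero, and put $V=\{v_a:g_a=g_b\}$. Suppose that all blocks of all points of $V$ have the same Euclidean length, and that $V\cap(v_b+E_j)=\{v_b\}$. Then $v_b$ is the unique minimizer of $f$ on $v_b+E_j$.
\end{itemize}
\end{lemma}
\begin{proof}
At $x\neq0$, the second derivative of $\frac12\|\cdot\|_p^2$ in the direction $h$ is at most
\[
 (p-1)\|x\|_p^{2-p}\sum_i\|x_i\|_2^{p-2}\|h_i\|_2^2\le p\|h\|_p^2
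\]
by H\"older's inequality. Hence the functions
\[
 \psi_a(u)=\la u,v_a\ra-f_a+\frac1{2K}\|u-g_a\|_q^2
\]
are $1/(pK)$-strongly convex in $\|\cdot\|_q$, and so is $\psi=\max_a\psi_a$. Take $f=\psi^*$, which is $pK$-smooth.

The difference $\psi_b(g_b)-\psi_a(g_b)$ is the slack in \eqref{int}. So at the point $g_b$ the maximum is attained by $\psi_b$, and only by functions $\psi_a$ with $g_a=g_b$. It follows that $v_b\in\partial\psi(g_b)\subset\conv V$, which gives (i).

The function $\psi_a$ is conjugate to $f_a+\la g_a,x-v_a\ra+\frac K2\|x-v_a\|_p^2$, and this is at least $U_a(x)$ by Young's inequality. If $\phi\le U_a$ for all $a$, then $\phi^*\ge\psi$ and so $\phi\le f$. This gives (ii).

In (iii), $v_b$ is a minimizer because block $j$ of its gradient is zero. Any minimizer $x$ satisfies $f(x)=f_b+\la g_b,x-v_b\ra$, so $x\in\partial\psi(g_b)\subset\conv V$. Points of a Euclidean sphere are extreme points of the ball. Therefore every point of $V$ that has positive weight in $x$ agrees with $v_b$ outside block $j$. Thus $x=v_b$.
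\end{proof}

Runs of the algorithm are indexed by \emph{words}, that is, finite sequences of letters from $\{1,\dots,n\}$ with no two equal neighbors. For a word $w$ we use the following notation:
\begin{itemize}
\item $|w|$ is its length and $c_j(w)$ is the number of occurrences of $j$;
\item $\ell(w)$ is its last letter (the empty word $\varnothing$ has none, so removing $\ell(\varnothing)$ from a set of blocks removes nothing);
\item $w[j]$ is its longest prefix ending in $j$, or $\varnothing$ if $j$ does not occur.
\end{itemize}
The set $J(w,w')=\{j:w[j]\ne w'[j]\}$ consists of the letters that occur in $w$ or $w'$ after their longest common prefix. In particular,
\begin{equation}\label{nbr}
 J(w,w')=\{j\}\quad\Longrightarrow\quad w'=wj\ \text{ or }\ w=w'j .
\end{equation}

\section{Convergence in an arbitrary order}
In this section we show that no order of the blocks improves on Corollary~\ref{cor} for $\|\cdot\|_p$, $2\le p\le\infty$. The case $p=\infty$ shows that Theorem~\ref{th:up}(b) is sharp as well.

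It is enough to give the proofs when $p=r$. Indeed, if $p>r$, then $\|x\|_p\le\|x\|_r\le2\|x\|_p$ and $N_p\le4N_r$. Passing from $\|\cdot\|_r$ to $\|\cdot\|_p$ multiplies $L$ by at most $4$, does not increase $R$, and preserves \eqref{PL}.

\subsection{Linear convergence}
\begin{theorem}\label{th:pl}
Let $n\ge2$, $2\le p\le\infty$, $\kappa\ge Cr$ and $k\ge1$. There are a convex function $f$ on $(\R^2)^n$ and a non-optimal point $x^0$ with the following properties. In the norm $\|\cdot\|_p$, the function is $L$-smooth and satisfies \eqref{PL}, with $L/\mu\le\kappa$. Every run of Algorithm~\ref{AM} from $x^0$ satisfies
\[
 f(x^k)-f^*\ge\exp\Big(-\frac{Ck}{N_p\kappa}\Big)\big(f(x^0)-f^*\big).
\]
\end{theorem}
\begin{proof}
Let $p=r$ and $\kappa\ge800p$. Put
\[
 M=\frac\kappa{20p}\ge40,\qquad K=M\Lambda,\qquad \vartheta=\frac{20}{nK}=\frac{400}{N_p\kappa},\qquad\lambda=1-\vartheta .
\]
Note that $\vartheta n^{1/q}\le\frac12$. Fix distinct unit vectors $\xi_0,\dots,\xi_k\in\R^2$. For a word $w$ with $|w|\le k$, let $y_w$ be the point whose block $j$ is $\xi_{|w[j]|}$. Let $y_w^\circ$ be $y_w$ with block $\ell(w)$ replaced by zero. With a large number $A$, we attach two triples to $w$:
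\[
 (v_w,g_w,f_w)=\Big(Ay_w,\ \lambda^{|w|}y_w^\circ,\ \frac n4\lambda^{2|w|}\Big)
 \quad\text{and}\quad (z_w,0,0),\qquad z_w=(A-\lambda^{|w|})y_w .
\]
They satisfy
\begin{equation}\label{small}
 \frac1K\|g_w\|_q^2\le\frac nM\lambda^{2|w|}\le\frac{f_w}{10}.
\end{equation}

We need one observation.
\begin{itemize}
\item[$(*)$] If $y_w$ and $y_{w'}$ agree outside block $\ell(w')$, then either $w$ and $w'$ have the same triples, or $|w|=|w'|-1$ and $w$ does not end in $\ell(w')$.
\end{itemize}
This is clear for $w'=\varnothing$. Otherwise, the maximum of $|w'[j]|$ over $j\ne\ell(w')$ is $|w'|-1$. The same maximum for $w$ is $|w|-1$ if $w$ ends in $\ell(w')$, and $|w|$ if it does not. Equating the two maxima gives $(*)$.

\emph{Interpolation inequalities.} If $b$ is a triple of the second kind, then $D(a,b)=f_a$ and \eqref{int} follows from \eqref{small}. Now let $b$ be the first triple of $w'$, and let $a$ be either triple of $w$. Up to terms that do not depend on $A$,
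\[
 D(a,b)=A\lambda^{|w'|}\sum_{j\ne\ell(w')}\big(1-\la\xi_{|w[j]|},\xi_{|w'[j]|}\ra\big).
\]
There are finitely many pairs and the gradients do not depend on $A$. So we can fix $A$ such that \eqref{int} is strict whenever this sum is nonzero.

If the sum is zero, then $(*)$ applies. When $a=(z_w,0,0)$,
\[
 D(a,b)\ge(n-1)\lambda^{|w|+|w'|}-f_{w'}\ge f_{w'},
\]
and \eqref{small} again suffices. When $a=(v_w,g_w,f_w)\ne b$, we have $|w|=|w'|-1$, and so
\[
 D(a,b)=\frac n4(1-\lambda^2)\lambda^{2|w|}\ge\frac5K\lambda^{2|w|},\qquad
 \|g_w-g_{w'}\|_q\le(2+\vartheta n^{1/q})\lambda^{|w|}\le3\lambda^{|w|}.
\]
Thus \eqref{int} is strict here too. Let $f$ be given by Lemma~\ref{lem:int}, with $L=pK$.

\emph{PL condition.} We have $\Lambda\|v_w-z_w\|_p^2=n\lambda^{2|w|}$. By \eqref{small}, the first triple of $w$ satisfies
\[
 U_a(x)\ge\frac\Lambda5\big(\|v_w-z_w\|_p^2+\|x-v_w\|_p^2\big)\ge\frac\Lambda{10}\|x-z_w\|_p^2 .
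\]
The last bound also holds for the second triple. Let $Z=\conv\{z_w\}$. By Lemma~\ref{lem:int}(ii), $f\ge\frac\Lambda{10}\dist_p(\cdot,Z)^2$. Hence $f^*=0$ and $f=0$ on $Z$. Convexity gives $f(x)\le\|\nabla f(x)\|_q\dist_p(x,Z)$, and therefore $\|\nabla f(x)\|_q^2\ge\frac\Lambda{10}f(x)$. This is \eqref{PL} with $\mu=\Lambda/20$, so $L/\mu=\kappa$.

\emph{Runs of the algorithm.} By $(*)$ and Lemma~\ref{lem:int}(iii), for nonempty $w$ the point $v_w$ is the unique minimizer of $f$ on $v_w+E_{\ell(w)}$. For $j\ne\ell(w)$, the points $v_w$ and $v_{wj}$ differ only in block $j$. So a step in block $j$ takes $v_w$ to $v_{wj}$, and a step in block $\ell(w)$ does nothing. From $x^0=v_\varnothing$, every run ends at $x^k=v_w$ with $|w|\le k$. Hence $f(x^k)\ge\lambda^{2k}f(x^0)\ge e^{-4\vartheta k}f(x^0)$.
\end{proof}

\subsection{Polynomial convergence}
The function above has very large level sets, so it says nothing about rates in terms of $R$. With bounded level sets, an order that keeps returning to a few blocks must eventually exhaust them. The next construction allows for this by giving each block a budget of $M$ updates.

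\begin{theorem}\label{th:cvx}
Let $n\ge2$, $2\le p\le\infty$ and $k\ge n^{2-2/p}$. There are a convex function $f$ with blocks of dimension $O(k\log n)$, $L$-smooth in $\|\cdot\|_p$, and a point $x^0$ with $0<R<\infty$, such that every run of Algorithm~\ref{AM} from $x^0$ satisfies
\[
 f(x^k)-f^*\ge c\,\frac{N_pLR^2}k .
\]
\end{theorem}
\begin{proof}
Let $p=r$. Put $M=\lceil2k/n\rceil$, so that $\Lambda\le M\le3k/n$. Put $K=300M$ and $\eta=1/(32M)$.

\emph{The tree.} Let $S(w)=\{j:c_j(w)<M\}$ be the set of blocks with some budget left. Call $w$ \emph{open} if it is nonempty and $\ell(w)\in S(w)$, and \emph{closed} otherwise. Let $h(w)$ be the last letter of the longest nonempty closed prefix of $w$, if there is one. Note that $h(w)\notin S(w)$. The \emph{active} blocks are
\[
 \Ac(w)=\big(S(w)\cup\{h(w)\}\big)\setminus\{\ell(w)\},
\]
where undefined letters are omitted. For a closed word, $\Ac(w)=S(w)$.

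Let $W$ be the smallest set of words that contains $\varnothing$, and contains $wj$ whenever $w\in W$ and $j\in\Ac(w)$. In a word of $W$, at most $nM$ letters were appended while they had budget left. Every other letter directly follows one of these. So the words of $W$ have length at most $2nM\le6k$. By the usual packing bound, in dimension $O(k\log n)$ there are unit vectors $\xi_u$, $u\in W$, with pairwise inner products at most $\frac12$.

Let $\varphi(t)=\frac18-2\eta t$ for $t<M$ and $\varphi(t)=0$ for $t\ge M$. For $0\le t<M$ we have $\frac1{16}\le\varphi(t)\le\frac18$. For $w\in W$ define
\[
 (v_w)_j=\xi_{w[j]},\qquad
 (g_w)_j=\begin{cases}\xi_{w[j]},&j\in\Ac(w),\\0,&j\notin\Ac(w),\end{cases}\qquad
 f_w=\sum_{j=1}^n\varphi(c_j(w))+\eta\,\mathbf 1_{\{w\text{ open}\}} .
\]

\emph{Interpolation inequalities.} Fix $w\ne w'$. Write $J=J(w,w')$ and $D=D(w,w')$, and put
\[
 s=|J\cap\Ac(w')|,\qquad\beta=|S(w)\setminus S(w')| .
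\]
Let $m$ be the number of blocks in which $g_w$ and $g_{w'}$ differ. A block outside $J$ has the same label and the same count in both words. So, apart from $\ell(w),\ell(w'),h(w),h(w')$, every block counted by $m$ is counted by $s$ or by $\beta$. Hence $m\le s+\beta+4$. Also $D\ge f_w-f_{w'}+s/2$. We claim that
\begin{equation}\label{claim}
 D\ge\frac m{80},\qquad\text{or}\qquad m\le2\ \text{ and }\ D\ge\eta .
\end{equation}
There are three cases.
\begin{enumerate}
\item $s\ge1$. The difference $\varphi(c_j(w))-\varphi(c_j(w'))$ can be negative only for $j\in J\cap S(w')$, and there are at most $s+1$ such blocks. It is at least $\frac1{16}$ for the blocks counted by $\beta$. Thus
\[
 D\ge\frac s2-\frac{s+1}8+\frac\beta{16}-\eta\ge\frac{s+\beta}{16}\ge\frac m{80}.
\]

\item $s=0$ and $w'$ is closed. Now $J\cap S(w')$ is empty, so $D\ge\beta/16+\eta\mathbf 1_{\{w\text{ open}\}}$. If $\beta\ge1$, this is at least $m/80$. If $\beta=0$, then $S(w)=S(w')$ and the labels agree on this set. For closed $w$ we get $m=0$ and $D\ge0$. For open $w$ we get $m\le2$ and $D\ge\eta$.

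\item $s=0$ and $w'=ui$ is open. Then $S(u)=S(w')$ and $h(u)=h(w')$. Hence $\Ac(w')$ contains $\Ac(u)\setminus\{i\}$. If $u$ is nonempty, $\Ac(w')$ also contains $\ell(u)$, because this letter lies in $S(u)$ or equals $h(u)$.

We show that $w=u$. If $u$ is not a prefix of $w$, then $\ell(u)\in J\cap\Ac(w')$. If $w$ begins with $uj$ for some $j\ne i$, or with $w'j$, then $j\in J\cap\Ac(w')$. All of these contradict $s=0$. So $w=u$. The gradients then differ only in blocks $\ell(u)$ and $i$, and $D\ge2\eta-\eta=\eta$.
\end{enumerate}
This proves \eqref{claim}. The right side of \eqref{int} is at most $2m^{2/q}/K$. Since $m^{2/q}\le\Lambda m$, this is at most $m/150$. For $m\le2$ it is also at most $8/K<\eta$. So Lemma~\ref{lem:int} applies and gives $f$ with $L=pK$.

\emph{Minimum and level set.} Take a word $w\in W$ of maximal length, so that $\Ac(w)$ is empty. It cannot be open: a block other than $\ell(w)$ either has budget left or guarantees that $h(w)$ exists. So $w$ is closed and $S(w)$ is empty. Then $g_w=0$ and $f^*=f_w=0$.

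For all $w\in W$ we have $f_w\ge0$, $\|v_w\|_p=n^{1/p}$ and $\|g_w\|_q^2\le n\Lambda$. Lemma~\ref{lem:int}(ii) gives
\[
 f(x)\ge\frac K4\big(\|x\|_p-n^{1/p}\big)_+^2-\frac n{300}.
\]
Take $x^0=v_\varnothing$, so that $f(x^0)=n/8$. Since $K\ge300\Lambda$, the inequality $f(x)\le n/8$ implies $\|x\|_p\le2n^{1/p}$. Thus $R\le4n^{1/p}$.

\emph{Runs of the algorithm.} Let $j\notin\Ac(w')$, and suppose that $v_w\in v_{w'}+E_j$ for some $w\ne w'$. By \eqref{nbr}, $w'=wj$. Then $j\in\Ac(w)$, so $g_w\ne g_{w'}$. By Lemma~\ref{lem:int}(iii), $v_{w'}$ is therefore the unique minimizer of $f$ on $v_{w'}+E_j$.

It follows that a step in block $j$ takes $v_w$ to $v_{wj}$ if $j\in\Ac(w)$, and does nothing otherwise. Every run ends at $x^k=v_w$ with $|w|\le k$. Since $\varphi(t)\ge\frac18(1-t/M)$,
\[
 f(x^k)-f^*\ge\frac18\Big(n-\frac kM\Big)\ge\frac n{16}.
\]
Finally, $L\le900pk/n$ and $R\le4n^{1/p}$ give $N_pLR^2/k\le14400\,n$.
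\end{proof}

The accelerated method of \cite{GDTG,TDGG} is not subject to this bound, because it uses a full gradient at each iteration and its line search moves all blocks. For $p\ge2$ we have $L_2\le L_p$ and $R_2^2\le\Lambda R_p^2$. Its Euclidean guarantee $4nL_2R_2^2/k^2$ therefore gives $4n^{2-2/p}L_pR_p^2/k^2$ for all such $p$ at once.

\section{Linear convergence under strong convexity}
By Theorem~\ref{th:up}(d) and Corollary~\ref{cor}, $O(\kappa^2)$ sweeps halve the expected error of a strongly convex function, where $\kappa$ is measured in the best unconditional norm. With two blocks $O(\kappa)$ sweeps are enough. In this section we show that the square cannot be removed.

\begin{theorem}\label{th:sc}
Let $\kappa$ be sufficiently large, and consider the random, the greedy or the cyclic order. There are $n\le\kappa^2$, a function $f$ of $n$ blocks and a non-optimal point $x^0$ with the following properties. The function is $L$-smooth and $\mu$-strongly convex in $\|\cdot\|_4$, with $L/\mu\le\kappa$, and
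\[
 f(x^k)-f^*\ge\tfrac12\big(f(x^0)-f^*\big)\qquad\text{for all }k\le c\,n\kappa^2 .
\]
For the random order this holds with probability at least $9/10$.
\end{theorem}

Throughout the section $p=4$, $\Lambda$ is a sufficiently large integer, $n=\Lambda^2$ and $k_0=\lfloor n^2/20\rfloor$. For $t\in\R^n$, $\bar t$ is the mean of its entries.

Let $W$ be a set of words of length at most $k_0$ that is closed under taking prefixes. Suppose that vectors $t(w)\in\R^n$ are given, with $t(\varnothing)=(\Lambda,\dots,\Lambda)$. We call this family \emph{regular} if the following hold.
\begin{itemize}
\item[(R1)] The vector $t(wj)$ is obtained from $t(w)$ by lowering entry $j$ by an amount in $[1/\Lambda,3/\Lambda]$.
\item[(R2)] Every $t=t(w)$ satisfies $\bar t\ge0.89\Lambda$ and $\max_j|t_j-\bar t|\le\frac14$.
\item[(R3)] If a segment of a word of $W$ has $s$ distinct letters, then no letter occurs in it more than $7s$ times.
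\end{itemize}

Take blocks $x_j=(t_j,y_j)\in\R\times\R^W$, an orthonormal basis $(\xi_u)$ of $\R^W$, and $A=\sqrt{128/\Lambda}$. Put
\[
 (v_w)_j=\big(t_j(w),\,A\xi_{w[j]}\big),\qquad
 \Phi(x)=\frac12\sum_j(t_j-\bar t)^2+\frac\Lambda2\bar t^{\,2}+\frac12\sum_j\|y_j\|_2^2 .
\]

\begin{lemma}\label{lem:sc}
For every regular family there is a function $f$ that is $C\Lambda$-smooth and $c$-strongly convex in $\|\cdot\|_4$, has $f^*=0$, and satisfies $f(v_w)=\Phi(v_w)$ for all $w\in W$. For nonempty $w\in W$, block $\ell(w)$ of $\nabla f(v_w)$ is zero.
\end{lemma}
\begin{proof}
Split $t$ into its mean and its deviation from the mean. The triangle inequality gives $\|x\|_4^2\le4\Phi(x)$. Also $2\Phi(x)\le\|x\|_2^2\le\Lambda\|x\|_4^2$. So the quadratic form $\Phi$ is $\frac12$-strongly convex and $\Lambda$-smooth in $\|\cdot\|_4$. In particular, $\|\nabla\Phi(z)\|_{4/3}^2\le2\Lambda\Phi(z)$.

Block $j$ of $\nabla\Phi(v_w)$ is $(\rho_j(w),A\xi_{w[j]})$, where $\rho_j=t_j-\bar t+\bar t/\Lambda$. By (R2) and $\bar t\le\Lambda$, we have $\frac12\le\rho_j\le\frac32$. Let $u_w\in E$ be block $\ell(w)$ of $\nabla\Phi(v_w)$, with $u_\varnothing=0$. Then $\|u_w\|_{4/3}\le2$. Add one more index with $v=0$ and $u=0$. Put $\theta=1/600$ and consider the triples
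\[
 (v_a,g_a,f_a)=\big(v_a,\ (1-\theta)\nabla\Phi(v_a)-u_a,\ (1-\theta)\Phi(v_a)\big).
\]
For $a\ne b$ and $z=v_a-v_b$ we have $D(a,b)=(1-\theta)\Phi(z)+\la u_b,z\ra$. We claim that
\begin{equation}\label{scclaim}
 \Phi(z)\ge A^2\qquad\text{and}\qquad\Phi(z)+\la u_b,z\ra\ge2\theta\,\Phi(z).
\end{equation}

If one of the two points is the origin, then $\Phi(z)\ge\Lambda^3/3$ and $|\la u_b,z\ra|\le2\Lambda$, so \eqref{scclaim} holds. Otherwise let $a=w$, $b=w'$ and $J=J(w,w')$. The labels alone give $\Phi(z)\ge A^2|J|$. If $w'$ is empty or $i=\ell(w')\notin J$, then $\la u_b,z\ra=0$. If $i\in J$, then
\[
 \la u_b,z\ra=\rho_i(w')\big(t_i(w)-t_i(w')\big)-A^2,
\]
and there are two cases.
\begin{enumerate}
\item $|J|\ge2$. By (R3), the letter $i$ occurs at most $7|J|$ times in $w$ after the common prefix. So $t_i(w)-t_i(w')\ge-21|J|/\Lambda$, and
\[
 \la u_b,z\ra\ge-\frac{32|J|}\Lambda-A^2\ge-\frac34A^2|J|\ge-\frac34\Phi(z).
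\]
\item $J=\{i\}$. By \eqref{nbr}, $w'=wi$. Then (R1) gives $\Phi(z)\le129/\Lambda$ and $\Phi(z)+\la u_b,z\ra\ge1/(2\Lambda)$.
\end{enumerate}
In both cases \eqref{scclaim} follows.

From \eqref{scclaim} we get $D(a,b)\ge\theta\Phi(z)$ and
\[
 \|g_a-g_b\|_{4/3}^2\le\big(\sqrt{2\Lambda\Phi(z)}+4\big)^2\le4\Lambda\Phi(z)+32\le5\Lambda\Phi(z).
\]
So \eqref{int} holds strictly with $K=3\Lambda/\theta$. Let $\tilde f$ be the function from Lemma~\ref{lem:int}, and put $f=\tilde f+\theta\Phi$. This function is $(4K+\theta\Lambda)$-smooth and $\frac\theta2$-strongly convex. It satisfies $f(v_a)=\Phi(v_a)$ and $\nabla f(v_a)=\nabla\Phi(v_a)-u_a$. In particular, its minimum is $f(0)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sc}]
Take $\Lambda=\lfloor c\kappa\rfloor$ with $c$ small enough that Lemma~\ref{lem:sc} gives $L/\mu\le\kappa$. Then $k_0$ is of order $n\kappa^2$. Start at $x^0=v_\varnothing$. Block minimizers are unique by strong convexity. So a step in block $j$ takes $v_w$ to $v_{wj}$ whenever $wj\in W$, and does nothing if $j=\ell(w)$. For all $w\in W$,
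\[
 f(v_w)\ge\frac{\Lambda^3}3\ge\frac12\Big(\frac{\Lambda^3}2+64\Lambda\Big)=\frac12f(x^0).
\]
It remains to find, for each order, a regular family that contains the run.

\emph{Cyclic and greedy orders.} Let $W$ consist of the words of length at most $k_0$ such that, in every prefix, the counts $c_j$ differ by at most $2$. Put $t_j(w)=\Lambda-c_j(w)/\Lambda$. Conditions (R1) and (R2) are immediate. Within a segment the counts differ by at most $4$. If some letter occurs more than $7$ times, then all $n$ letters occur, each at most $k_0/n+4\le7n$ times. This gives (R3).

The cyclic order stays in $W$. For the greedy order, suppose that $|w|<k_0$ and that $w$ consists of permutations of $\{1,\dots,n\}$ followed by part of one. Then $wj\in W$ for all $j\ne\ell(w)$. The gain $\Phi(v_w)-\Phi(v_{wj})$ is positive and equals $\rho_j(w)/\Lambda$ minus a number that does not depend on $j$. So the greedy order selects a block with the smallest count, and the word keeps the same form.

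\emph{Random order.} Put $B=\lfloor\Lambda/20\rfloor$. Call a word of length $k_0$ \emph{balanced} if every letter occurs
\begin{itemize}
\item at most $7$ times in each segment of length $\Lambda$, and
\item between $2B/3$ and $2B$ times in each segment of length $Bn$.
\end{itemize}
Let $W$ be the set of prefixes of balanced words. A segment of length $l$ then contains each letter at least $\frac{2l}{3n}-\frac{2B}3$ times and at most $\frac{2l}n+2B$ times.

Condition (R3) is clear for $l\le\Lambda$. For $\Lambda<l\le Bn$ we have $s\ge\Lambda/7$, and each letter occurs at most $2B\le\Lambda$ times. For $l>Bn$ we have $s=n$, and each letter occurs at most $2k_0/n+2B\le n$ times.

To define $t$, put $\sigma_T=\Lambda-2T/(n\Lambda)$. In passing from $w$ to $wj$, lower $t_j$ by $3/\Lambda$ if $t_j(w)>\sigma_{|w|}$, and by $1/\Lambda$ otherwise. This gives (R1).

For (R2), follow $\zeta=\Lambda(t_j-\sigma_T)$ along a word, where $T$ is the current length. It starts at $0$ and rises by $2/n$ with every letter. At an occurrence of $j$ it also falls, by $3$ if it was positive and by $1$ otherwise. By the bounds on the counts, it rises by at most $2B$ over a stretch of positive values, and falls by at most $2B$ over a stretch of nonpositive values. Every maximal stretch starts in $[-3,3]$. Hence $|t_j-\sigma_T|\le(2B+3)/\Lambda\le\frac18$. Since $\sigma_T\ge0.9\Lambda$, (R2) follows.

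Finally, delete immediate repetitions from the infinite random sequence $i_0,i_1,\dots$ and keep the first $k_0$ letters. Given the past, the next letter equals $j$ with probability at most $1/(n-1)$. This probability is at least $1/n$ unless the previous letter was $j$. Fix a letter and a segment.
\begin{itemize}
\item Eight occurrences in a segment of length $\Lambda$ have probability at most $\Lambda^8/(n-1)^8=O(n^{-4})$.
\item In a segment of length $Bn$, the count is stochastically at most $\mathrm{Bin}(Bn,\frac1{n-1})$. So it exceeds $2B$ with probability at most $e^{-cB}$.
\item A count below $2B/3$ leaves at least $B(n-1)$ positions of that segment that do not follow a $j$. So its probability is at most $\mathbb P\big(\mathrm{Bin}(B(n-1),\frac1n)<2B/3\big)\le e^{-cB}$.
\end{itemize}
For each of the two lengths there are at most $nk_0\le n^3$ choices of a letter and a segment. So the word is balanced with probability $1-O(1/n)$. In that event the first $k_0$ steps of the run stay in $W$.
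\end{proof}

\end{document}
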